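\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\clip}[2]{\langle #1\rangle_{#2}}
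\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\allowdisplaybreaks

\begin{document}

\title{The Optimal Bernstein Inequality For Stationary Random Fields On Exponentially Growing Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sums of bounded stationary strongly mixing random fields over the first generations of a regular tree. For rates of mixing from arbitrarily slow to doubly exponential, we determine the worst-case tail from the Gaussian range to large deviations, up to constants in the exponent. The mean of $n$ observations deviates by a fixed amount with probability at most $2\exp(-c\sqrt n)$, whatever the mixing rate. This speed is exact even at a doubly exponential rate, and the same is true on every group of exponential growth. On the $A$-ary tree the rate $\exp(-A^{\kappa r/2})$, $0<\kappa\le 1$, gives the speed $n^{\max(1/2,\kappa)}$. The upper bounds rest on a Rosenthal inequality for interlaced mixing variables whose constants have the optimal order.
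\end{abstract}

\vspace{0.5cm}

By Bernstein's inequality, the mean of $n$ independent bounded random variables deviates from its expectation by a fixed amount with probability at most $2\exp(-cn)$. Much of this survives for strongly mixing time series \cite{MPR09,MPR11}, and there are versions for fields on lattices \cite{VKF}. On general graphs, bounds are available if non-adjacent sets of nodes are independent \cite{Janson}, or approximately so \cite{LRZ,ACN}. Gaussian concentration on lattices also follows from structural assumptions such as strong spatial mixing \cite{CGT}.

Krebs \cite{Krebs} asked what strong mixing alone implies on a graph which grows exponentially. He showed that the lattice inequalities cannot be transferred to such a graph. For the first $L\asymp\log n$ generations of a tree and a super-exponential mixing rate, he proved the bound $c_1\exp(-c_2\epsilon L/\log L)$, which decays more slowly than any power of $n$.

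In this article we solve the problem for stationary fields. If the mixing coefficient at distance $r$ on the $A$-ary tree is at most $e^{-\ell(r)}$, then the worst-case probability of a small fixed deviation is $\exp(-\Theta(\text{speed}))$, with the following speeds.
\begin{center}
\begin{tabular}{ll}
\hline
mixing rate & speed\\
\hline
any $\ell(r)\to\infty$ with $\ell(r)=O(A^{r/4})$ & $\sqrt n$\\
$\ell(r)\asymp A^{\kappa r/2}$, \ $1/2\le\kappa\le1$ & $n^{\kappa}$\\
$\ell(r)\ge cA^{r/2}$ & $n$\\
\hline
\end{tabular}
\end{center}
So a stretched exponential bound holds without any rate, and the rate does not affect the speed until it is doubly exponential. It does affect smaller deviations, and Theorem~\ref{Main} gives the tail for these as well. Stationarity is not assumed in \cite{Krebs}, but the first line of the table is false without it. To see this, let the first $L$ generations equal a common random sign with probability $e^{-\ell(2L)}$, and let the field vanish otherwise.

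The proofs draw on the theory of interlaced mixing. The coefficient in \cite{Krebs} places no restriction on the two index sets. Bradley \cite{Bradley93} showed for stationary lattice fields that such a coefficient controls the maximal correlation, and his argument carries over. Moment inequalities under a bound on the interlaced maximal correlation are due to Bradley \cite{Bradley92}, Bryc and Smole\'nski \cite{BS}, Peligrad and Gut \cite{PG} and Utev and Peligrad \cite{UP}. We take the device of splitting a sum at random from this work. Tail bounds require the growth of the constants with the order of the moment, which we determine. The step from $p/2$ to $p$ in our proof follows the usual derivation of concentration from a Poincar\'e inequality \cite{AS}. The regime $\kappa\ge1/2$ is the analogue of the semi-exponential regime in \cite{MPR11}. The lower bounds come from a multiscale construction, one ingredient of which resembles the bounded noise mechanisms of differential privacy \cite{DK}.

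Section~\ref{Intro} contains the definitions and Bradley's argument. In Section~\ref{Upper} we state the optimal inequality and prove the upper bounds. Section~\ref{Lower} contains the lower bounds and the results for other graphs of exponential growth. The results which we quote are collected in Appendix~\ref{App}.

\section{Introduction}\label{Intro}

We write $\N=\{0,1,\dots\}$ and $\N_+=\N\setminus\{0\}$. Let $G=(V,E)$ be a connected graph with graph metric $d$, and let $Z=\{Z_v:v\in V\}$ be a real-valued random field. For $W\subseteq V$ let $\cF(W)=\sigma(Z_v:v\in W)$, and for finite $W$ let $S(W)=\sum_{v\in W}Z_v$. For two $\sigma$-algebras put
\[
\alpha(\cA,\cB)=\sup_{F\in\cA,\,F'\in\cB}|\p(F\cap F')-\p(F)\p(F')|,\qquad
\rho(\cA,\cB)=\sup_{f\in L^2(\cA),\,g\in L^2(\cB)}|\operatorname{Corr}(f,g)|.
\]
The mixing coefficients of the field are
\[
\alpha(r)=\sup_{d(I,J)\ge r}\alpha(\cF(I),\cF(J)),\qquad \rho(r)=\sup_{d(I,J)\ge r}\rho(\cF(I),\cF(J)),\qquad r\in\N_+ .
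\]
The first is the coefficient of \cite{Krebs}, and the second is usually denoted by $\rho^*$. We always have $\alpha(r)\le\rho(r)/4$. The field is \emph{strongly mixing} if $\alpha(r)\to0$.

\begin{definition}[Trees and blocks]
Let $A\ge2$. The nodes of the tree $T$ are the finite words over $\{1,\dots,A\}$, and the children of $u$ are $u1,\dots,uA$. A \emph{block of level} $j$ is a set $D(u,j)=\{uw:|w|=j\}$. The $g$-th generation is the block $D_g=D(\emptyset,g)$. We put
\[
V_L=D_0\cup\dots\cup D_L\quad\text{and}\quad n=|V_L|,\qquad\text{so that } A^L\le n<2A^L .
\]
\end{definition}

A block of level $j$ has $A^j$ nodes and diameter $2j$. Distinct blocks of level $j$ in the same generation have distance at least $2j+2$.

\begin{definition}[Stationary fields]
Let $G$ be the tree $T$ or a Cayley graph of an infinite finitely generated group. The field $Z$ is \emph{stationary} if $\{Z_{uv}:v\in V\}$ has the same law as $Z$ for every $u\in V$.

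A \emph{rate} is a nondecreasing unbounded function $\ell:[1,\infty)\to[1,\infty)$. We denote by $\cZ(\ell)$ the class of stationary fields on $T$ with $\E Z_v=0$, $|Z_v|\le1$ and $\alpha(r)\le e^{-\ell(r)}$ for all $r\in\N_+$.
\end{definition}

The next lemma and its proof are those of \cite{Bradley93}, adapted to our index sets.

\begin{lemma}\label{AlphaRho}
A stationary strongly mixing field satisfies $\rho(r)\le2\pi\alpha(r)$ for all $r\in\N_+$.
\end{lemma}
\begin{proof}
By approximation it suffices to bound $\E fg$, where $f$ and $g$ are simple functions of the field on finite sets $I$ and $J$ with $d(I,J)\ge r$, and both have mean zero and variance one. Let $(f_i,g_i)$, $1\le i\le N$, be the same functions of the field on translates $u_iI$, $u_iJ$. Choose the $u_i$ such that the sets $u_i(I\cup J)$ have mutual distances at least $R\ge r$. Then the indicators of $\{\sum f_i>0\}$ and $\{\sum g_i>0\}$ have covariance at most $\alpha(r)$.

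As $R\to\infty$, the joint law of the $N$ finite-valued pairs tends to the product law. So the same bound holds for i.i.d.\ copies of $(f,g)$. Let $N\to\infty$. The central limit theorem and the formula for Gaussian quadrant probabilities give $\arcsin(\E fg)/(2\pi)\le\alpha(r)$.
\end{proof}

Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $A$ and $\ell$ and may change from line to line. The relation $\asymp$ means equality up to such constants. A bound $Ce^{-cx}$ for a probability implies the bound $2e^{-c'x}$. When proving it we may therefore assume that $x$ exceeds any given constant. Finally, $\clip{y}{M}=\max(-M,\min(y,M))$ denotes $y$ clipped at $M$.

\section{A Bernstein inequality for stationary fields on trees}\label{Upper}

We begin with a moment inequality in which the geometry plays no role.

\begin{theorem}[Rosenthal inequality]\label{Rosenthal}
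Let $p\ge2$, $\lambda>0$ and $q=p+p^2/\lambda$. Let $X_1,\dots,X_m\in L^p$ be centered, and suppose that
$\rho(\sigma(X_i:i\in I),\sigma(X_i:i\notin I))\le e^{-\lambda}$ for all $I\subseteq\{1,\dots,m\}$. Put $S=\sum X_i$, $Q=(\sum X_i^2)^{1/2}$, $M=\max|X_i|$ and $\sigma^2=\sum\E X_i^2$. Then
\begin{equation}\label{EqMZ}
\norm{S}_p\le6\sqrt q\,\norm{Q}_p ,
\end{equation}
and for $p\ge4$
\begin{equation}\label{EqRos}
\norm{S}_p\le6\sqrt q\,\sigma+72\,q\,\norm{M}_p .
\end{equation}
\end{theorem}

For fixed $\lambda$ the two constants in \eqref{EqRos} are of order $p$ and $p^2$. We show in Section~\ref{Lower} that both orders are optimal.

\begin{proof}
Write $\rho=e^{-\lambda}$ and $s_p=\norm{S}_p$. Let $\epsilon_1,\dots,\epsilon_m$ be random signs, independent of each other and of $X$, and put $\tilde S=\sum\epsilon_iX_i$. For fixed signs, $S+\tilde S$ and $S-\tilde S$ depend on complementary sets of variables. Bounding their covariance and averaging over the signs gives $s_2^2-\sigma^2\le\rho(s_2^2+\sigma^2)$. Hence
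\begin{equation}\label{EqBase}
s_2^2\le\frac{1+\rho}{1-\rho}\,\sigma^2\le\Big(1+\frac2\lambda\Big)\sigma^2\le q\norm{Q}_p^2 .
\end{equation}

Now let $p>2$, $p'=\max(2,p/2)$ and $y=p\norm{Q}_p^2$. If $f,g$ have correlation at most $\rho$, then
\[
\E fg\le(1-\rho)\,\E f\,\E g+\rho\norm{f}_2\norm{g}_2,
\]
because $\E f\,\E g+(\Var f\,\Var g)^{1/2}\le\norm f_2\norm g_2$. We apply this to $|S\pm\tilde S|^{p/2}$ for fixed signs and then average. By the Cauchy--Schwarz inequality and symmetry,
\[
\E|S^2-\tilde S^2|^{p/2}\le(1-\rho)\,\E_\epsilon\big(\E_X|S+\tilde S|^{p/2}\big)^2+\rho\,\E|S+\tilde S|^p .
\]
Proposition~\ref{Quoted}(1) gives $\E_\epsilon|S+\tilde S|^p\le(S^2+pQ^2)^{p/2}$ and $\norm{\tilde S}_p^2\le y$. In particular $\E|S+\tilde S|^p\le(s_p^2+y)^{p/2}$. By Minkowski's integral inequality,
\[
\E_\epsilon\big(\E_X|S+\tilde S|^{p/2}\big)^2\le\big(\E(S^2+pQ^2)^{p/4}\big)^2\le(s_{p'}^2+y)^{p/2}.
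\]
Consequently,
\begin{equation}\label{EqStep}
(s_p^2-y)_+^{p/2}\le(1-\rho)(s_{p'}^2+y)^{p/2}+\rho\,(s_p^2+y)^{p/2}.
\end{equation}

Suppose that $s_p^2>4q\norm Q_p^2$. Then $z=y/s_p^2\le\min(1/4,\lambda/(4p))$, so $((1+z)/(1-z))^{p/2}\le e^{3zp/2}\le\rho^{-1/2}$. The last term of \eqref{EqStep} is therefore at most $\sqrt\rho$ times the left-hand side. Since $(1-\rho)/(1-\sqrt\rho)\le2$, we get $s_p^2\le2^{2/p}s_{p'}^2+3y$. Thus, in any case,
\[
s_p^2\le2^{2/p}s_{p'}^2+4q\norm Q_p^2 .
\]
We iterate until the exponent is $2$ and use \eqref{EqBase}. The product of the factors $2^{2/p}$ is at most $4$, and the successive values of $q$ sum to at most $2q$. This gives $s_p^2\le36q\norm Q_p^2$, which is \eqref{EqMZ}.

For $p\ge4$ apply \eqref{EqMZ} with the exponent $p/2$ to the variables $X_i^2-\E X_i^2$. Their square function is at most $MQ+\E MQ$. Hence $\norm Q_p^2\le\sigma^2+12\sqrt q\,\norm M_p\norm Q_p$, and so $\norm Q_p\le\sigma+12\sqrt q\,\norm M_p$. Together with \eqref{EqMZ} this proves \eqref{EqRos}.
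\end{proof}

\begin{corollary}[Bernstein inequality for general graphs]\label{General}
Let $Z$ be a centered field on a graph, with $|Z_v|\le M$ and $\rho(r)\le e^{-\lambda}<1$ for one value of $r$. Suppose that all balls of radius $r-1$ have at most $\chi$ nodes. Let $W$ be finite and $\sigma^2=\sum_{v\in W}\Var Z_v$. Then for $p\ge4$ and $q=p+p^2/\lambda$,
\[
\p\big(|S(W)|>200\,(\sigma\sqrt{\chi q}+M\chi q)\big)\le e^{-p}.
\]
\end{corollary}
\begin{proof}
A greedy coloring splits $W$ into at most $\chi$ classes, within which distinct nodes have distance at least $r$. Apply \eqref{EqRos} to each class and add the bounds, using the Cauchy--Schwarz inequality for the variance terms. Then use $\p(|S|>e\norm S_p)\le e^{-p}$.
\end{proof}

This corollary uses a single distance. The optimal inequality on the tree requires all distances together.

\begin{theorem}[Optimal Bernstein inequality]\label{Main}
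Let $\ell$ be a rate of one of the following types, and define $\Psi$ accordingly:
\begin{align*}
&\text{\rm(a)}\quad \ell(2r)\le C\ell(r)\text{ for all }r: &&\Psi(t,n)=\frac{t}{\sqrt n}\sqrt{\ell\big(\log(en/t)\big)},\\
&\text{\rm(b)}\quad \ell(r)\asymp A^{\kappa r/2},\ 0<\kappa<\tfrac12: &&\Psi(t,n)=t^{2\kappa(1-\kappa)}+t^{1-\kappa}n^{\kappa-1/2},\\
&\text{\rm(c)}\quad \ell(r)\asymp A^{\kappa r/2},\ \tfrac12\le\kappa\le1: &&\Psi(t,n)=t^{\kappa}.
\end{align*}
Then for all $L\in\N$, with $n=|V_L|$,
\[
c\exp\Big(-C\min\Big\{\frac{t^2}n,\Psi(t,n)\Big\}\Big)\le\sup_{Z\in\cZ(\ell)}\p\big(|S(V_L)|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}n,\Psi(t,n)\Big\}\Big).
\]
The upper bound holds for $0<t\le n$ and the lower bound for $0<t\le n/32$.
\end{theorem}

Case (a) includes polynomial and exponential mixing, and the super-exponential decay $\exp(-r^\gamma)$ for every $\gamma>1$. For example, under exponential mixing the optimal exponent for a deviation $\epsilon$ of the mean is $\min\{\epsilon^2n,\ \epsilon\sqrt{n\log(e/\epsilon)}\}$.

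We prove the upper bound in the rest of this section. Let $Z\in\cZ(\ell)$. By Lemma~\ref{AlphaRho} there is a $j_0=j_0(\ell)$ such that $\rho(2j+2)\le e^{-\ell(2j+2)/2}$ for $j\ge j_0$. Let $D$ run through the blocks of level $j\ge j_0$ in one generation. Let $X_D$ be $\cF(D)$-measurable with $|X_D|\le M$ and $\sum_D\E X_D^2\le\sigma^2$. Then \eqref{EqRos} gives, for $p\ge4$,
\begin{equation}\label{EqBlocks}
\Big\lVert\sum_D(X_D-\E X_D)\Big\rVert_p\le C(\sigma\sqrt{q_j}+Mq_j),\qquad q_j=p+\frac{p^2}{\ell(2j+2)} .
\end{equation}
The choice $j=j_0$ shows that for every fixed $s\ge2$ and every block $D$
\begin{equation}\label{EqMoments}
\norm{S(D)}_s\le C_s|D|^{1/2}.
\end{equation}

\begin{proof}[Proof of the upper bound in case {\rm(a)}]
Put $j=j_0+\lfloor\frac23\log_A(n/t)\rfloor$. The doubling condition gives $\ell(\log(en/t))\le C\ell(2j+2)$. Let $p=\delta\min\{t^2/n,\Psi(t,n)\}$ with a small constant $\delta$. Then $q_j\le C\delta t^2/n$, and we may assume that $p\ge4$. By \eqref{EqBlocks}, \eqref{EqMoments} and the trivial bound $|S(D_g)|\le A^g$, every generation satisfies
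\[
\norm{S(D_g)}_p\le C\sqrt{q_jA^g}+C\min(A^g,q_jA^j)\le C\sqrt{q_jA^g}+CA^{g/4}(q_jA^j)^{3/4}.
\]
Summing over $g\le L$ gives $\norm{S(V_L)}_p\le C(\delta^{1/2}+\delta^{3/4})t\le t/e$ for small $\delta$. Markov's inequality completes the proof.
\end{proof}

For the cases (b) and (c) we need three lemmas. We use the notation
\[
\beta=2\kappa(1-\kappa),\quad\eta=\tfrac14-\tfrac\kappa2\quad\text{in case (b)},\qquad\qquad\beta=\kappa,\quad\eta=1\quad\text{in case (c)}.
\]
In case (b) we also put $H(t,b)=\min\{t^2/b,\ t^{1-\kappa}b^{\kappa-1/2}\}$. This function decreases in $b$ and satisfies
\begin{equation}\label{EqH}
H(tA^{-\eta i},bA^{-i})\ge A^{\eta i}H(t,b),\qquad i\ge0 .
\end{equation}

\begin{lemma}\label{Clipping}
In case {\rm(b)}, let $W$ be a block or $W=V_L$. Then $\p(|S(W)|>t)\le2e^{-cH(t,|W|)}$ for all $t>0$.
\end{lemma}
\begin{proof}
Let first $W$ be a block of level $g$, and put $N=A^g$. We may assume that $A^{j_0}N\le t^2\le N^2$. Then $J=j_0+\lfloor2\log_A(N/t)\rfloor$ lies between $j_0$ and $g$. For $j_0\le j\le J$ put
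\[
M_j=A^{j_0+j/2+\eta(J-j)},\qquad \Sigma_j=\sum_{D}\clip{S(D)}{M_j},
\]
where $D$ runs through the blocks of level $j$ in $W$. Nothing is clipped at level $j_0$, so $\Sigma_{j_0}=S(W)$.

For $j>j_0$ we have $\Sigma_{j-1}-\Sigma_j=\sum_DX_D$, where $X_D=\sum_{D'}\clip{S(D')}{M_{j-1}}-\clip{S(D)}{M_j}$ and $D'$ runs through the $A$ blocks of level $j-1$ in $D$. Clearly $|X_D|\le CM_j$, and $X_D=0$ unless one of these $A+1$ sums is clipped. By \eqref{EqMoments} with $s=2+1/\eta$, this has probability at most $CA^{-s\eta(J-j)}$. Hence
\[
\sum_D\E X_D^2\le CNA^{-j}M_j^2A^{-s\eta(J-j)}\le CNA^{-(J-j)} .
\]
Moreover $q_j\le Cq_JA^{\kappa(J-j)}$. Since $\kappa=1/2-2\eta$, inequality \eqref{EqBlocks} bounds the $L^p$-norm of the centered difference $\Sigma_{j-1}-\Sigma_j$ by
\[
C\sqrt{q_JN}\,A^{-(1-\kappa)(J-j)/2}+Cq_JA^{J/2}A^{-\eta(J-j)} .
\]
We sum over $j$ and apply \eqref{EqBlocks} once more to $\Sigma_J$. As $\E S(W)=0$, we obtain
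\[
\norm{S(W)}_p\le C\big(\sqrt{q_JN}+q_JA^{J/2}\big).
\]
Here $A^{J/2}\asymp N/t$ and $\ell(2J+2)\asymp(N/t)^{2\kappa}$. For $p=\delta H(t,N)\ge4$ we get $q_J\le C\delta t^2/N$. So $\norm{S(W)}_p\le t/e$ for small $\delta$, which proves the claim for blocks.

If $|S(V_L)|>t$, then $|S(D_{L-i})|>(1-A^{-\eta})A^{-\eta i}t$ for some $i$. By \eqref{EqH} this has probability at most $\sum_{i\ge0}2\exp(-cA^{\eta i}H(t,n))$. For $H(t,n)\ge1$ the sum is at most $Ce^{-cH(t,n)}$.
\end{proof}

\begin{lemma}\label{Coupled}
Let $b=A^k$, $s>0$ and $0<M\le\sqrt{Ab}$. Suppose that the blocks $D$ of level $k$ satisfy
\begin{equation}\label{EqTail}
\p(|S(D)|>y)\le2\exp\big(-c\min\{y^2/b,\ y/M\}\big),\qquad0<y\le s .
\end{equation}
Let $g\ge k$, and let $\Sigma$ be the sum of $\clip{S(D)}{s}$ over the blocks of level $k$ in $D_g$. Then for $p\ge1$
\[
\p\big(|\Sigma-\E\Sigma|>C(\sqrt{pA^g}+pM)\big)\le2e^{-p}+4A^g\alpha(2k+2).
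\]
\end{lemma}
\begin{proof}
By repeated use of Proposition~\ref{Quoted}(3), we replace the summands by independent variables with the same laws. The total error in $L^1$ is at most $4A^g\alpha(2k+2)$. This also bounds the probability that the sum changes by more than $1$.

By \eqref{EqTail}, each summand $X$ satisfies $\norm X_r\le C(\sqrt{rb}+rM)$ for $r\ge2$. For $|z|\le c/M$ it follows that
\[
\E e^{z(X-\E X)}\le1+\sum_{r\ge2}(C|z|)^r\big((b/r)^{r/2}+M^r\big)\le e^{Cz^2b}.
\]
Chernoff's bound for the $A^g/b$ independent variables completes the proof.
\end{proof}

For $t\ge1$ let $k=k(t)$ be the largest integer such that
\begin{equation}\label{Eqk}
b=A^k\le t^{\beta/\kappa}.
\end{equation}
The exponent $\beta/\kappa$ equals $2-2\kappa$ in case (b) and $1$ in case (c). In both cases $t^{2-2\beta}\le Ab$ and $t^2/b\ge t^\beta$. For large $t$ we also have $\alpha(2k)\le e^{-ct^\beta}$. In case (b), $H(t,b)\ge t^\beta$.

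\begin{lemma}\label{OneGeneration}
In the cases {\rm(b)} and {\rm(c)}, every block $W$ satisfies
\[
\p(|S(W)|>t)\le2\exp\big(-c\min\{t^2/|W|,\ t^\beta\}\big),\qquad t>0 .
\]
\end{lemma}
\begin{proof}
We may assume that $W=D_g$, that $N=A^g$ is large and that $\sqrt N\le t\le N$. Choose $k$ by \eqref{Eqk}. If $k>g$, we are in case (b) and $H(t,N)\ge t^\beta$, so Lemma~\ref{Clipping} applies. Let therefore $k\le g$. We claim that \eqref{EqTail} holds with $s=t$ and $M=t^{1-\beta}$.

In case (b) this follows from Lemma~\ref{Clipping}, because $y^{1-\kappa}b^{\kappa-1/2}\ge(y/t)\,t^{1-\kappa}b^{\kappa-1/2}\ge y/M$ for $y\le t$.

In case (c) let $|z|\le\delta/M$ and $\phi_j=\E e^{zS(D_j)}\ge1$. For $j<k$ we have $A^j\le t$, hence $|z|A^j\le\delta A^{\kappa j}$. Split $D_{j+1}$ into $A$ blocks of level $j$ and separate them one at a time. Proposition~\ref{Quoted}(2) and the bound $|e^y-1|\le|y|e^{|y|}$ give, for small $\delta$,
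\[
\phi_{j+1}\le\phi_j^A+4\alpha(2j+2)\,z^2A^{2j+2}e^{|z|A^{j+1}}\le\phi_j^A(1+Cz^2).
\]
As $\phi_0\le e^{z^2/2}$, we obtain $\phi_k\le e^{Cz^2b}$. Chernoff's bound proves the claim.

By \eqref{EqTail} with $y=t$, the sum $\Sigma$ of Lemma~\ref{Coupled} differs from $S(W)$ with probability at most $2Ne^{-ct^\beta}$, and $|\E\Sigma|\le2Ne^{-ct^\beta}$. Now apply that lemma with $p$ a small multiple of $\min\{t^2/N,t^\beta\}$. The factors $N$ can be absorbed because $t^\beta\ge N^{\beta/2}$.
\end{proof}

Adding these bounds over the generations would lose a logarithm. We avoid the loss by showing that only few blocks in the whole tree have a large sum.

\begin{proof}[Proof of the upper bound in the cases {\rm(b)} and {\rm(c)}]
For $\kappa=1$, Lemma~\ref{OneGeneration} gives $\norm{S(D_g)}_p\le C\sqrt{pA^g}$ for all $p\ge1$, and we sum over $g$. Let $\kappa<1$, so that $\beta<1$. In view of Lemma~\ref{Clipping}, it suffices to prove
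\begin{equation}\label{EqGoal}
\p(|S(V_L)|>Ct)\le Ce^{-cp},\qquad p=\min\{t^2/n,\ t^\beta\},
\end{equation}
for large $n$ and $\sqrt n\le t\le n$. We call an event \emph{negligible} if its probability is at most $\exp(L^C-ct^\beta)$. As $t^\beta\ge n^{\beta/2}$, such events can be ignored. Choose $k$ by \eqref{Eqk}, and note that $k\ge cL$.

\emph{Step 1: small blocks.} Let $\Omega_0$ be the event that $|S(D)|\le tA^{-\eta i}$ for all $0\le i\le k$ and all blocks $D\subseteq V_L$ of level $k-i$. In case (c) this event is sure. In case (b) its complement is negligible by Lemma~\ref{Clipping} and \eqref{EqH}. On $\Omega_0$ the generations $g<k$ contribute at most $Ct$ to $S(V_L)$.

\emph{Step 2: clipped blocks.} Put $t_i=2^{-i}t$, and let $I$ be the least integer with $2^{I(1-\beta)}\ge L$. Then $2^I\le L^C$. The ratio $t^{2-\beta}/b$ is at least a positive power of $t$. Therefore
\begin{equation}\label{Eqti}
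t_i^2/b\ge t_i^\beta,\qquad0\le i\le I .
\end{equation}
By Lemma~\ref{OneGeneration}, condition \eqref{EqTail} holds with $s=t_I$ and $M=t_I^{1-\beta}\le t^{1-\beta}/L$. We apply Lemma~\ref{Coupled} to each generation $k\le g\le L$, with $p+L-g$ in place of $p$. The thresholds add up to at most
\[
C\sqrt{pn}+CL(p+L)M\le Ct .
\]
By \eqref{Eqti}, the absolute values of the expectations add up to at most $2n\exp(-ct_I^\beta)\le1$. So the sum of $\clip{S(D)}{t_I}$ over all blocks of level $k$ in $V_L$ has absolute value at most $Ct$, except with probability $Ce^{-cp}$.

\emph{Step 3: large blocks.} Let $\cH_i$ be the set of nodes $u$ with $|u|\le L-k$ and $|S(D(u,k))|>t_i$. On $\Omega_0$ the set $\cH_0$ is empty, so the clipping in Step 2 changes the total by at most $\sum_{i=1}^It_{i-1}|\cH_i|$. Fix $1\le i\le I$ and put
\[
h=\lceil(i+1)/\eta\rceil\le k,\qquad N=\lceil2^{i\beta}\rceil\le L^C .
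\]
We show that $\Omega_0\cap\{|\cH_i|\ge4hN\}$ is negligible. This proves \eqref{EqGoal}, because $\sum_i(i+1)2^{-i(1-\beta)}<\infty$.

On this event, $\cH_i$ contains a set $\cH$ of $2N$ nodes whose generations are congruent modulo $2h$. Ordered by ancestry, $\cH$ is a forest. A forest has more leaves than branching points, so at least $N$ elements of $\cH$ have at most one immediate successor in $\cH$. For each such $u$ we can choose a descendant $u'$ with $|u'|=|u|+h$ such that all proper descendants of $u$ in $\cH$ descend from $u'$. Put
\[
E_u=D(u,k)\setminus D(u',k-h).
\]
By the definition of $\Omega_0$ we have $|S(E_u)|>t_i-tA^{-\eta h}\ge t_i/2$.

The sets $E_u$ have mutual distances at least $2k$. This is clear if neither of $u,\tilde u$ descends from the other. If $\tilde u$ descends from $u$, then the last common ancestor of $v\in E_u$ and $\tilde v\in E_{\tilde u}$ lies $a<h$ generations below $u$. Hence $d(v,\tilde v)=2k+|\tilde u|-|u|-2a\ge2k$.

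There are at most $n^N$ deterministic families of $N$ sets of this form. Consider one whose mutual distances are at least $2k$. Each of its sets is a difference of two blocks of level at most $k$. By Lemma~\ref{OneGeneration}, \eqref{Eqti} and the definition of $\alpha$, all $N$ sums exceed $t_i/2$ in absolute value with probability at most
\[
\big(4e^{-ct_i^\beta}\big)^N+N\alpha(2k)\le(4^N+N)e^{-ct^\beta}.
\]
Since $N\le L^C$, the union over all these families is negligible.
\end{proof}

\section{Lower bounds for exponentially growing graphs}\label{Lower}

The extremal fields are driven by one hidden exponential variable $\theta$, whose large values shift the entire sample. At every distance we add just enough noise to conceal a small change of $\theta$. The first lemma explains why this makes the field mixing.

\begin{lemma}\label{Shift}
Let $\theta$ be standard exponential and let $\zeta$ be independent of $\theta$. Let $X$ be a finite family of random variables with conditional law $P_{\theta,\zeta}$. Suppose that $P_{\theta,\zeta}$ equals a fixed law $P_*$ whenever $\theta\le h$. Suppose also that for all $\theta,\zeta$ and all bounded $f$
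\[
(P_{\theta+h,\zeta}f)^2\le K\,P_{\theta,\zeta}f^2+\delta\,P_{\theta+h,\zeta}f^2 .
\]
If two subfamilies of $X$ are conditionally independent given $(\theta,\zeta)$, then their maximal correlation is at most $Ke^{-h}+\delta$.
\end{lemma}
\begin{proof}
We may assume that $\rho=Ke^{-h}+\delta\le1$. Let $P_*f=0$. Since $\theta$ has no memory,
\[
\E(P_{\theta,\zeta}f)^2=e^{-h}\,\E(P_{\theta+h,\zeta}f)^2\le Ke^{-h}\,\E f^2+\delta\,\E\big[f^2\mathbf 1_{\{\theta>h\}}\big]\le\rho\,\E f^2 .
\]
Subtracting $(\E f)^2$ gives $\Var(P_{\theta,\zeta}f)\le\rho\Var f$. This inequality does not change when a constant is added to $f$, so it holds for all bounded $f$. For conditionally independent $f$ and $g$ we have $\Cov(f,g)=\Cov(P_{\theta,\zeta}f,P_{\theta,\zeta}g)$, and the claim follows.
\end{proof}

The noise must be one-sided, so that it is invisible while $\theta$ is small.

\begin{lemma}\label{Noise}
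There is an absolute constant $C_1$ with the following property. For $m\in\N_+$ and $\lambda\ge1$ there is a vector $\xi$ of $m$ i.i.d.\ $\N$-valued random variables with $\E\xi_1\le C_1(\sqrt{m/\lambda}+\log(2m))$ such that, for all bounded $F$ on $\Z^m$,
\[
\big(\E F(\xi-\mathbf 1)\big)^2\le2e^{C_1\lambda}\,\E F(\xi)^2+e^{-\lambda}\,\E F(\xi-\mathbf 1)^2,\qquad\mathbf 1=(1,\dots,1).
\]
\end{lemma}
\begin{proof}
All constants in this proof are absolute. Put $s=\lceil\log_2(m+1)\rceil$, $K=\sqrt{m/\lambda}+s$ and $u=1+\lambda/m$. Define
\[
w(k)=(k+1)^2e^{-k/K}\quad(k\ge0),\qquad w(-k)=e^{-u(2^k-1)}\quad(0\le k\le s).
\]
The total mass $W$ of $w$ is at least $(1-e^{-1/K})^{-3}\ge K^3$. Let $\xi_1$ have the law $\pi(k)=w(k-s)/W$, $k\in\N$. Then $\E\xi_1\le CK$ and $m\pi(0)\le me^{-m-\lambda}\le e^{-\lambda}/2$.

For $-s<k\le0$ we have $w(k)^2/w(k-1)=e^u$. For $k\ge1$ we have $-1/K\le w(k)/w(k-1)-1\le3/k$, and therefore
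\[
\sum_{k\ge1}\frac{w(k)^2}{w(k-1)}=\sum_{k\ge1}\big(2w(k)-w(k-1)\big)+\sum_{k\ge1}w(k-1)\Big(\frac{w(k)}{w(k-1)}-1\Big)^2\le W+CK .
\]
Since $s\le K$ and $K^{-2}\le\lambda/m$, it follows that
\[
\sum_{k\ge0}\frac{\pi(k+1)^2}{\pi(k)}\le1+\frac{C+e^u}{K^2}\le1+C\frac\lambda me^{\lambda/m}\le e^{C_1\lambda/m}.
\]
Now split $\E F(\xi-\mathbf 1)$ according to whether $\min_i\xi_i\ge1$ or not. By the Cauchy--Schwarz inequality, the square of the first part is at most $e^{C_1\lambda}\E F(\xi)^2$. The square of the second part is at most $m\pi(0)\,\E F(\xi-\mathbf 1)^2$.
\end{proof}

Let $D$ be a finite set of nodes in a connected graph. For each integer $1\le r\le\diam D$ let $\cP_r$ be a partition of $D$ into $m(r)$ sets of diameter less than $r$. For a rate $\ell$ and $R\in\N$ put
\[
\Lambda_R=\sum_{R<r\le\diam D}\Big(\sqrt{\ell(r)m(r)}+\ell(r)\log(2m(r))\Big).
\]

\begin{proposition}\label{Construction}
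There is an absolute constant $C_0$ such that the following fields on $D$ exist.
\begin{enumerate}
\item For $x\ge C_0(1+\Lambda_0)$, a $\{0,1\}$-valued field $X$ with $\E X_v\le e^{-x}$ and $\p(\sum_vX_v\ge|D|/2)\ge e^{-6x}/2$.
\item For $R\ge1$, $\sqrt{|D|}\le t\le|D|/16$ and
\[
x\ge C_0\big(\ell(R)+t\sqrt{\ell(R)/|D|}+\Lambda_R\big),
\]
a $[-1,1]$-valued field $X$ which has the same law as $-X$ and satisfies $\p(\sum_vX_v>t)\ge e^{-6x}/10$.
\end{enumerate}
Both fields satisfy $\rho(r)\le3e^{-\ell(r)}$ for all $r\in\N_+$. Their laws are invariant under the permutations of $D$ which preserve all the partitions.
\end{proposition}
\begin{proof}
Put $R=0$ in part (1). For each $r>R$ attach to the cells of $\cP_r$ the variables of Lemma~\ref{Noise}, with $m=m(r)$ and $\lambda=\ell(r)$. Take them independent for different $r$ and independent of a standard exponential variable $\theta$. Let $\xi_{r,v}$ be the variable of the cell which contains $v$. With $h_r=(C_1+1)\ell(r)$ define
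\[
N_v=\sum_{R<r\le\diam D}h_r\xi_{r,v},\qquad Y_v=(\theta-N_v-x)_+ .
\]
If $C_0$ is large, then $\E N_v\le x$ and $h_r\le x$. The field $Y$ vanishes when $\theta\le x$. Two applications of Markov's inequality show that, with probability at least $1/2$, at least half of the nodes satisfy $N_v\le4x$. Considering the event $\theta\ge6x$, we get
\begin{equation}\label{EqHalf}
\p(Y_v\ge x\text{ for at least half of the }v\in D)\ge e^{-6x}/2 .
\end{equation}

Let $I,J\subseteq D$ with $d(I,J)=r>R$, and let $\zeta$ be the noise at all distances other than $r$. No cell of $\cP_r$ meets both $I$ and $J$. So the restrictions of $Y$ to $I$ and $J$ are independent given $(\theta,\zeta)$. Increasing $\theta$ by $h_r$ has the same effect on $Y$ as decreasing all $\xi_{r,v}$ by one. By Lemmas~\ref{Noise} and~\ref{Shift}, the maximal correlation of the two restrictions is at most
\[
2e^{C_1\ell(r)-h_r}+e^{-\ell(r)}=3e^{-\ell(r)}.
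\]
Part (1) follows with $X_v=\mathbf 1_{\{Y_v>0\}}$.

For part (2) put $a=8t/|D|\le1/2$. Given all previous variables, let $X'_v$, $v\in D$, be independent signs with means $a\min(1,Y_v/x)$. We can realize $X'_v$ as a function of $Y_v$ and of an independent uniform variable at $v$. By Proposition~\ref{Quoted}(4), the correlation bound at the distances $r>R$ is inherited by $X'$.

For the distances $r\le R$ we use Lemma~\ref{Shift} with $h=2\ell(R)\le x$ and with $\zeta$ equal to all the noise $\xi$. Increasing $\theta$ by $h$ changes each mean by at most $ah/x$. The $\chi^2$-divergence of a sign with mean $\mu'$ from a sign with mean $\mu\in[0,1/2]$ is $(\mu'-\mu)^2/(1-\mu^2)\le2(\mu'-\mu)^2$. By the Cauchy--Schwarz inequality, the hypothesis of the lemma holds with $\delta=0$ and
\[
K=\exp\big(2|D|a^2h^2/x^2\big)\le e^{\ell(R)},
\]
if $C_0$ is large. So disjoint subfamilies of $X'$ have maximal correlation at most $e^{-\ell(R)}\le e^{-\ell(r)}$.

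On the event in \eqref{EqHalf}, the sum $\sum_vX'_v$ has conditional mean at least $4t$ and conditional variance at most $|D|\le t^2$. Thus it exceeds $2t$ with conditional probability at least $3/4$. Let $X''$ be an independent copy of $X'$. It consists of fair signs when its exponential variable is at most $1$, so $\p(\sum_vX''_v\le0)\ge(1-e^{-1})/2$. By Proposition~\ref{Quoted}(4), the field $X=(X'-X'')/2$ has all the required properties.
\end{proof}

We can now see that the constants in Theorem~\ref{Rosenthal} have the optimal order. Let $D$ be a complete graph, and fix $\ell(1)\ge\lambda+\log3$. Then $\Lambda_1=0$ and $\Lambda_0\le C\sqrt{|D|}$. Part (2) with $R=1$ and $t=p\sqrt{|D|}$ gives $\norm S_p\ge cp\sqrt{|D|}$ for all large $D$. So the factor $p$ is needed in \eqref{EqMZ} and \eqref{EqRos}. Part (1) with $|D|=\lceil p^2\rceil$ and $x=Cp$ gives $\norm{S-\E S}_p\ge cp^2$, while $M\le1$ and $\sigma$ is exponentially small in $p$. So the factor $p^2$ is needed as well.

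Next we pass to stationary fields on the tree. Take $D=D_k$ and $b=A^k$, and let $\cP_r$ consist of the blocks of level $\lfloor(r-1)/2\rfloor$. Then $m(r)\le A^{k+1-r/2}$, so that
\begin{equation}\label{EqLambda}
\Lambda_R\le C\sum_{R<r\le2k}\Big(\sqrt{b\,\ell(r)}\,A^{-r/4}+(2k+1-r)\,\ell(r)\Big).
\end{equation}
Let $X^u$, $u\in T$, be independent copies of a field from Proposition~\ref{Construction}. Fix a word $o$ of length $k$ and define
\begin{equation}\label{EqExtension}
Z_v=X^u_w,\qquad\text{where } ov=uw\text{ and }|w|=k .
\end{equation}
Below any given node, distinct generations use distinct copies. The generation at depth $g\ge k$ consists of independent complete copies. The generation at depth $g<k$ is the restriction of one copy to a block of level $g$, and by invariance its law does not depend on the block. Hence $Z$ is stationary. Each copy is placed isometrically, so Proposition~\ref{Quoted}(4) gives $\rho(r)\le3e^{-\ell(r)}$. Consequently $\alpha(r)\le e^{-\ell(r)}$.

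\begin{proof}[Proof of the lower bound in Theorem~\ref{Main}]
Independent fair signs give the lower bound $c\exp(-Ct^2/n)$. This settles the case $t\le\sqrt n$ and the case $\Psi(t,n)\ge t^2/n$, which includes $\kappa=1$. Assume that neither case occurs.

Let $b=A^k$ satisfy $16t\le b\le A^L$. Such a $b$ exists because $t\le n/32$. Put $a=8t/b$. Let $Z\in\cZ(\ell)$ be given by \eqref{EqExtension} and Proposition~\ref{Construction}(2). Then $S(V_L)$ is the sum of one complete copy and an independent symmetric variable. Therefore, for every $R\ge1$, we can achieve
\begin{equation}\label{EqLower}
\p(S(V_L)>t)\ge\tfrac1{20}e^{-6x}\quad\text{with}\quad x\le C\big(\ell(R)+a\sqrt{b\,\ell(R)}+\Lambda_R\big).
\end{equation}
It remains to choose $b$ and $R$ such that $x\le C\Psi(t,n)$.

In case (a) take $b=A^L$ and $R=\lceil8\log_A(1/a)\rceil$. Then $\ell(R)\asymp\ell(\log(en/t))$, so $a\sqrt{b\,\ell(R)}\asymp\Psi(t,n)$. The assumption $\Psi(t,n)<t^2/n$ gives $\ell(R)\le C\Psi(t,n)$. The doubling condition implies $\ell(R+i)\le C(1+i)^C\ell(R)$ and $\ell(r)\le Cr^C$. So the first terms in \eqref{EqLambda} sum to at most $C\sqrt{b\,\ell(R)}A^{-R/4}\le C\Psi(t,n)$, and the second terms sum to at most $CL^C$. These terms are present only if $R<2L$. In that case $a\ge b^{-1/4}$, and so $\Psi(t,n)\ge cb^{1/4}\ge cL^C$.

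In the cases (b) and (c) take $R=\lceil4\log_A(1/a)\rceil$. Since $t^2\ge b$, we have $A^{R/2}\asymp a^{-2}\le b$. As $0<\kappa<1$, summing the geometric series in \eqref{EqLambda} gives
\[
x\le C\big(b^\kappa+a^{1-\kappa}\sqrt b\big)\le C\big(b^\kappa+t^{1-\kappa}b^{\kappa-1/2}\big).
\]
In case (c) choose $b\asymp t$. In case (b) choose $b\asymp\min(n,t^{2-2\kappa})$. Both choices are compatible with $16t\le b\le A^L$, and both give $x\le C\Psi(t,n)$.
\end{proof}

If $\ell(r)=o(A^{r/2})$, then \eqref{EqLambda} and \eqref{EqLower} with $b=A^L$, $t=n/32$ and $R=1$ give $x=o(n)$. So the classical speed $n$ fails for every rate which is of smaller order than $A^{r/2}$.

The fields above depend on $t$ and $L$. For large deviations one field serves all sample sizes, and the tree structure is not needed.

\begin{theorem}[Exact speed on exponentially growing graphs]\label{Speed}
Let $G$ be the tree $T$ or a Cayley graph of a finitely generated group of exponential growth. Let $V_L$ be the ball of radius $L$ around the root or the identity.
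\begin{enumerate}
\item For every centered stationary strongly mixing field with $|Z_v|\le1$ there is a $c>0$ such that, for all finite $W$ and all $\epsilon>0$,
\[
\p\big(|S(W)|>\epsilon|W|\big)\le2\exp\big(-c\,\epsilon\sqrt{|W|}\big).
\]
\item There are $\gamma,C>0$ and such a field, with two values and with $\alpha(r)\le\exp(-e^{\gamma r})$, for which
\[
\p\big(S(V_L)>|V_L|/5\big)\ge\exp\big(-C\sqrt{|V_L|}\big)\qquad\text{for all }L\in\N_+ .
\]
On the tree one can take $e^\gamma=A^{1/4}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) By Lemma~\ref{AlphaRho} we have $\rho(r)\le e^{-1}$ for some $r$. We may assume that $\epsilon\le1$. Apply Corollary~\ref{General} with $p$ a small multiple of $\epsilon\sqrt{|W|}$.

(2) Constants may now depend on $G$. We apply Proposition~\ref{Construction}(1) with $\ell(r)=e^{\gamma r}$ to a set $W_k$, for every $k\in\N_+$. On the tree let $W_k=D_k$ and $\ell(r)=A^{r/4}$. Then \eqref{EqLambda} gives $\Lambda_0\le C\sqrt{|W_k|}$.

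On a group let $W_k=V_k$. For $r\le2k$ put $s=\lfloor(r-1)/6\rfloor$, and take a maximal subset of $V_{k-s}$ with mutual distances greater than $2s$. The balls of radius $s$ around its points are disjoint subsets of $V_k$. The balls of radius $3s$ cover $V_k$ and have diameter less than $r$. So we can take $m(r)\le|V_k|/|V_s|\le C|V_k|e^{-4\gamma r}$, if $\gamma$ is small. Again
\[
\Lambda_0\le3\sum_r\ell(r)\sqrt{m(r)}\le C\sqrt{|W_k|}.
\]

In both cases let $x_k=C\sqrt{|W_k|}$, with $C$ so large that the proposition applies and $\sum_k|W_k|e^{-x_k}\le1/20$. On the tree, extend the $k$-th field by \eqref{EqExtension}. On a group, place an independent copy of it on $uW_k$ for each group element $u$. Do this independently for all $k$, and let $U_v$ be the maximum of all values placed at $v$.

The field $U$ is stationary and $\{0,1\}$-valued, and $\E U_v\le1/20$. Proposition~\ref{Quoted}(4) gives $\alpha(r)\le\rho(r)/4\le e^{-\ell(r)}$. With probability at least $e^{-6x_L}/2$ we have $\sum_{v\in V_L}U_v\ge|W_L|/2>|V_L|/4$. Hence $Z=U-\E U$ has the required properties.
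\end{proof}

The first line of the table in the opening paragraphs follows from Theorem~\ref{Speed}(1), whose constant is uniform over $\cZ(\ell)$, and from Theorem~\ref{Main}(c) with $\kappa=1/2$. The other two lines follow from Theorem~\ref{Main}(c) and the example of independent signs. We close with the class of graphs which was introduced in \cite{Krebs}.

\begin{corollary}[Optimal inequality for trees with additional edges]
Let $G$ be obtained from $T$ by adding edges between nodes whose distance in $T$ is at most $K$. In case {\rm(a)}, Theorem~\ref{Main} remains true if the class $\cZ(\ell)$ is defined with the mixing coefficients of $G$. The constants then depend on $K$ as well.
\end{corollary}
\begin{proof}
We have $d_G\le d_T\le Kd_G$. So the new class contains $\cZ(\ell)$ and is contained in $\cZ(\tilde\ell)$, where $\tilde\ell(r)=\ell(\max(1,r/K))$. The doubling condition gives $\tilde\ell\asymp\ell$.
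\end{proof}

\appendix
\section{Appendix}\label{App}

\begin{proposition}\label{Quoted}
The following statements are known.
\begin{enumerate}
\item {\rm(Bonami \cite{Bonami}.)} For independent fair signs $\epsilon_i$, real numbers $a,b_i$ and $p\ge2$,
\[
\Big\lVert a+\sum_i\epsilon_ib_i\Big\rVert_p^2\le a^2+(p-1)\sum_ib_i^2 .
\]
\item {\rm(Ibragimov; see \cite{Rio}.)} If $f$ is $\cA$-measurable and $g$ is $\cB$-measurable, then
\[
|\Cov(f,g)|\le4\alpha(\cA,\cB)\norm f_\infty\norm g_\infty .
\]
\item {\rm(Rio \cite[Chapter 5]{Rio}.)} Let $|X|\le b$, and let $U$ be uniform on $[0,1]$ and independent of $\cA\vee\sigma(X)$. There is an $\cA\vee\sigma(X,U)$-measurable variable $X^*$ which has the law of $X$, is independent of $\cA$ and satisfies $\E|X-X^*|\le4b\,\alpha(\cA,\sigma(X))$.
\item {\rm(Cs\'aki and Fischer; see \cite{Bradley05}.)} If the $\sigma$-algebras $\cA_i\vee\cB_i$, $i\in\N$, are independent, then
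\[
\rho\Big(\bigvee_i\cA_i,\bigvee_i\cB_i\Big)=\sup_i\rho(\cA_i,\cB_i).
\]
\end{enumerate}
\end{proposition}

\begin{thebibliography}{99}
\small
\bibitem{ACN} B. Ab\'el\`es, E. Clerico and G. Neu. Online-to-PAC generalization bounds under graph-mixing dependencies. arXiv:2410.08977, 2024.
\bibitem{AS} S. Aida and D. Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.} 1, 1994.
\bibitem{Bonami} A. Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20, 1970.
\bibitem{Bradley92} R. C. Bradley. On the spectral density and asymptotic normality of weakly dependent random fields. \emph{J. Theoret. Probab.} 5, 1992.
\bibitem{Bradley93} R. C. Bradley. Equivalent mixing conditions for random fields. \emph{Ann. Probab.} 21, 1921--1926, 1993.
\bibitem{Bradley05} R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} 2, 107--144, 2005.
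\bibitem{BS} W. Bryc and W. Smole\'nski. Moment conditions for almost sure convergence of weakly correlated random variables. \emph{Proc. Amer. Math. Soc.} 119, 1993.
\bibitem{CGT} J.-R. Chazottes, S. Gallo and D. Takahashi. Finitary coding and Gaussian concentration for random fields. arXiv:2602.14618, 2026.
\bibitem{DK} Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. \emph{Conference on Learning Theory}, 2022.
\bibitem{Janson} S. Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24, 2004.
\bibitem{Krebs} J. T. N. Krebs. A Bernstein inequality for exponentially growing graphs. arXiv:1701.04188, 2017.
\bibitem{LRZ} C. H. Lampert, L. Ralaivola and A. Zimin. Dependency-dependent bounds for sums of dependent random variables. arXiv:1811.01404, 2018.
\bibitem{MPR09} F. Merlev\`ede, M. Peligrad and E. Rio. Bernstein inequality and moderate deviations under strong mixing conditions. \emph{High Dimensional Probability V}, 2009. arXiv:1202.4777.
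\bibitem{MPR11} F. Merlev\`ede, M. Peligrad and E. Rio. A Bernstein type inequality and moderate deviations for weakly dependent sequences. \emph{Probab. Theory Related Fields} 151, 2011. arXiv:0902.0582.
\bibitem{PG} M. Peligrad and A. Gut. Almost-sure results for a class of dependent random variables. \emph{J. Theoret. Probab.} 12, 1999.
\bibitem{Rio} E. Rio. \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer, 2017.
\bibitem{UP} S. Utev and M. Peligrad. Maximal inequalities and an invariance principle for a class of weakly dependent random variables. \emph{J. Theoret. Probab.} 16, 2003.
\bibitem{VKF} E. Valenzuela-Dom\'inguez, J. T. N. Krebs and J. E. Franke. A Bernstein inequality for spatial lattice processes. Preprint, 2017.
\end{thebibliography}

\end{document}
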